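\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Near-optimal approximation of many-electron eigenvalues\\ with Coulomb-type potentials by repeated random sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomly sparsified subspace iteration for the lowest $k$ eigenvalues of a periodic $N$-electron Hamiltonian in the complete plane-wave basis.
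The only assumption on the size or sign of the potentials is that their Fourier coefficients obey the Coulomb bound $Z/\max(1,\|q\|_\infty)^2$.
With $m$ stored entries and $m$ operations per step on average, $t$ steps give a root mean square error of $m^{-3/2}t^{-1/2}$, all up to logarithms and a factor $(2NZ)^{O(N)}k^{O(1)}$.
Thus there is no asymptotic bias at fixed sparsity, and accuracy $\varepsilon$ costs about $\varepsilon^{-2/3}$ operations for every fixed $N$.
Among algorithms that read Fourier coefficients, this exponent is optimal for the class, and deterministic algorithms need at least order $\varepsilon^{-1}$ operations.
The upper bound extends to bound states of molecules, with additional logarithmic factors.
\end{abstract}

\noindent\textbf{Key words.} eigenvalues, subspace iteration, random sparsification, configuration interaction, complexity

\noindent\textbf{AMS subject classifications.} 65F15, 65N25, 65C05, 65Y20, 68W20

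\section{Introduction}

Repeated random sparsification allows an iterative eigensolver to work with vectors that are far too long to store.
Greene, Webber, Berkelbach, and Weare \cite{GWBW} combined it with subspace iteration and computed excited states of full configuration interaction (FCI) matrices while keeping under one percent of the entries.
Their work left three difficulties.
There was no \emph{a priori} error bound.
Stability was unproved for matrices with entries of both signs, and one of their calculations broke down when too few entries were kept.
Finally, averaging at fixed sparsity led to a biased limit.
Behind these difficulties lies a basic question: for the many-electron problem, is random sparsification provably better than deterministic computation, and by how much?

Existing analyses do not answer this question.
They treat a single eigenvalue \cite{LimWeare,LuWang}, or linear systems under contractivity assumptions \cite{WeareWebber}.
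Haj{\l}asz, Musco, Weare, and Webber \cite{HMWW} recently proved a dimension-independent bound for the deterministically truncated power method.
Their bound depends on a spectral gap, an initial overlap, the compressibility of the eigenvector, and the column sparsity.
For an electronic Hamiltonian, the norm and the number of nonzeros per column both diverge as the basis is refined.

On the side of approximation theory, sparse-grid spaces have convergence exponents that do not deteriorate with the number of electrons \cite{Ybook,GH}.
The plane-wave Galerkin error in the ground-state energy is at most inversely proportional to the number of orbitals \cite{BTSB}.
These results concern the size of a basis. For the usual determinant expansions, the electron cusp prevents faster convergence \cite{KM}: an energy error $\varepsilon$ typically requires at least order $\varepsilon^{-1}$ terms.

This article answers the question for $N$ electrons in a periodic cell, with no basis cutoff.
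We allow any external and pair potentials whose Fourier coefficients obey the Coulomb bound \eqref{eq:class}, with strength $Z$.
For a sparsity parameter $m\ge1$ and an averaging length $t\ge1$, we estimate each of the lowest $k$ eigenvalues with error
\begin{equation}\label{eq:intro}
\bigl(\Ex|\widehat E_j-E_j|^2\bigr)^{1/2}\lesssim\frac{\log(2m)}{m^{3/2}\,t^{1/2}} .
\end{equation}
The method takes $2t+O(\log^2(2mt))$ steps, each with mean cost $\lesssim m\log^3(2m)$.
Here $\lesssim$ hides a factor $(2NZ)^{O(N)}k^{O(1)}$.
No gap, trial wavefunction, sign condition, or ergodicity is assumed.

The bound \eqref{eq:intro}, proved in Theorem \ref{thm:main}, has two consequences.
First, at any fixed $m$, the estimates converge to the exact eigenvalues of the differential operator, while the mean storage stays bounded.
Second, taking $m$ large gives accuracy $\varepsilon$ in $\varepsilon^{-2/3}$ operations, up to logarithms and the hidden factor.
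Theorem \ref{thm:lower} shows that no algorithm reading Fourier coefficients has a better exponent on this class, and that deterministic algorithms need order $\varepsilon^{-1}$ operations or more.
To our knowledge, the randomized complexity exponent of this problem was not previously known.
The lower bounds concern the class as a whole. For the exact Coulomb potential, approximation by anisotropic Gaussians can reach higher orders \cite{SY}.

Our algorithm is not that of \cite{GWBW}. It keeps their principle of averaging only linear functions of the iterates, but it uses a much larger subspace and changes the normalization and the compression.
The normalization comes from L\"owdin partitioning \cite{Lowdin}, which Ten-no has used stochastically \cite{Tenno}.
Stability comes from a high-frequency $\ell_1$ contraction, which underlies Yserentant's Barron regularity theorem \cite{Ybarron}; see also \cite{MingYu}.
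Sampling individual matrix entries \cite{BTA,GWWB} and treating one block exactly \cite{semi} are also established ideas.
The main new ingredient is a multiscale compression rule, guided by a pilot sample, whose variance is nearly $m^{-3}$ although its cost is nearly linear in $m$.
Randomization is known to gain half an order in related problems with smooth data \cite{Novak,HM,PW}, and our lower bound uses the standard reduction to summing bits from that literature.

Section \ref{sec:det} describes the underlying deterministic iteration, Section \ref{sec:comp} the compression rule, and Section \ref{sec:rand} the complete algorithm.
Section \ref{sec:theory} proves the upper and lower bounds.
Section \ref{sec:coulomb} treats molecules and compares the method with configuration interaction.
Section \ref{sec:disc} discusses limitations, and Appendix \ref{app} gives the sampling procedures.

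We use the following notation:
\begin{itemize}
\item Matrices and vectors are bold. Absolute values and inequalities between vectors are entrywise. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\mb x\|_0$ counts nonzero entries.
\item $\lambda_j(\mb F)$ is the $j$th smallest eigenvalue of a Hermitian matrix $\mb F$.
\item For $q\in\mathbb Z^3$, $\br q=\max(1,\|q\|_\infty)$. Sums over $Q$ run over $1,2,4,\ldots$.
\item $a\lesssim b$ means $a\le\Lambda^{CN}b$, where $C$ is an absolute constant and $\Lambda$ is defined in \eqref{eq:Lambda}.
\item One operation is an exact arithmetic step, an elementary function evaluation, a uniform random draw, a hash-table access, or the reading of one Fourier coefficient.
\end{itemize}

\section{An anchored deterministic subspace iteration}\label{sec:det}

On the torus $(\mathbb R/2\pi\mathbb Z)^3$, consider the Hamiltonian
\begin{equation}\label{eq:H}
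\mb H=-\sum_{a=1}^N\Delta_a+\sum_{a=1}^Nv(x_a)+\sum_{a<a'}w(x_a-x_{a'}),
\end{equation}
where $v(x)=\sum_q\hat v(q)e^{\mathrm iq\cdot x}$ and $w(x)=\sum_q\hat w(q)e^{\mathrm iq\cdot x}$ are real and $w$ is even.
We call the potentials \emph{Coulomb-type} with strength $Z\ge1$ if
\begin{equation}\label{eq:class}
|\hat v(q)|\le Z\br q^{-2},\qquad|\hat w(q)|\le Z\br q^{-2},\qquad q\in\mathbb Z^3 .
\end{equation}
This class includes the uniform electron gas and any arrangement of point nuclei in a cubic cell.
We seek the eigenvalues $E_1\le\cdots\le E_k$ of $\mb H$ on antisymmetric functions of position and spin, counted with multiplicity.

A \emph{configuration} $I$ is an ordered list of $N$ momenta $p_a\in\mathbb Z^3$ and $N$ spins.
Wavefunctions are vectors indexed by configurations, so a Slater determinant has $N!$ nonzero entries.
Write $\mb H=\mb T+\mb V$, where $\mb T$ is diagonal with entries $T_I=\sum_a\|p_a\|^2$.
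Set $|I|=\max(1,T_I^{1/2})$ and $\mb S=\operatorname{diag}(|I|)$.

There are $\nu=N(N+1)/2$ interactions $e$, each either an electron $a$ or a pair $a<a'$.
A \emph{move} $(J,e,q)$ starts at the source $J$, adds $q$ to $p_a$, and for a pair also subtracts $q$ from $p_{a'}$.
We always denote its target by $I$.
With $\hat v_e=\hat v$ or $\hat w$ as appropriate,
\[
(\mb V\mb x)_I=\sum_{\text{moves into }I}\hat v_e(q)\,\mb x_J .
\]
For fixed $e$, the moves partition the configurations into \emph{$e$-fibers}.
Each fiber is a copy of $\mathbb Z^3$ with coordinate $p(I)=p_a$, and interaction $e$ acts on it by convolution.
Every move satisfies
\begin{equation}\label{eq:geom}
\br{p(I)}\le|I|,\qquad\br q\le|I|+|J|,\qquad|I|\le|J|+3\br q .
\end{equation}

Let $C_*$ be a sufficiently large absolute constant, and define
\begin{equation}\label{eq:Lambda}
\Lambda=C_*N^2\bigl(Z+k^{1/N}\bigr),\qquad\cM=\{I:|I|\le\Lambda\},\qquad\cE=[-\Lambda^2/2,\Lambda^2/2].
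\end{equation}
The \emph{model space} $\cM$ has $D\le2^N(2\Lambda+1)^{3N}\lesssim1$ elements, regardless of the desired accuracy.
Let the columns of $\mb U$ be the normalized Slater determinants supported in $\cM$.
For $E\in\cE$, let $\mb R=\mb R(E)$ be diagonal, with entries $0$ on $\cM$ and $(E-T_I)^{-1}$ elsewhere. Note that $|\mb R_{II}|\le2|I|^{-2}$.

The deterministic iteration is
\begin{equation}\label{eq:det}
\mb X^{(0)}=\mb U,\qquad\mb X^{(i+1)}=\mb U+\mb R\mb V\mb X^{(i)} .
\end{equation}
We call it \emph{anchored} because the rows in $\cM$ are reset to $\mb U$ at each step.
This enforces $\mb U^*\mb X^{(i)}=\mb I$ without dividing by any function of the iterate, so the columns cannot become dependent and the recursion stays affine.
As shown in Section \ref{sec:detan}, the matrices $\mb U^*\mb H\mb X^{(i)}$ converge to the effective Hamiltonian
\begin{equation}\label{eq:F}
\mb F(E)=\mb U^*\mb T\mb U+\sum_{r\ge0}\mb U^*(\mb V\mb R)^r\mb V\mb U,
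\end{equation}
and $E_j$ is the fixed point of the contraction $E\mapsto\lambda_j(\mb F(E))$.

\section{Stochastic compression of the interaction}\label{sec:comp}

A column of $\mb V$ can have infinitely many nonzero entries, so we cannot form $\mb V\mb x$ and then compress it.
Instead we construct a finitely supported random vector $\Phi(\mb x)$ with mean $\mb V\mb x$.
Fix an integer $m\ge1$ and put
\[
\rho=m^{1/3},\qquad\ell=\log_2(2m),\qquad h_I=\min(|I|,\rho).
\]

The first step locates the rows in which errors matter most. Define
\begin{equation}\label{eq:M}
\mb M_{IJ}=\frac{4Z\,\one\{I\notin\cM\}}{|I|^2}\sum_{\text{moves from $J$ to $I$}}\br q^{-2},
\qquad\mb u=\sum_{r\ge0}\mb M^r\mb 1_{\cM},
\end{equation}
so that $|\mb R\mb V|\le\mb M/2$. The \emph{pilot sample} $\mb c$ has independent entries
\begin{equation}\label{eq:pilot}
\mb c_I\sim\operatorname{Poisson}(\mu_I),\qquad\mu_I=m\,|I|\,\mb u_I\,\one\{|I|\le\rho\}.
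\end{equation}
It can be drawn using short random walks, without computing $\mb u$ (Appendix \ref{app:pilot}).

The second step selects the moves to treat exactly.
For each power of two $Q\le2\rho$, partition every fiber into aligned cubes of $Q^3$ points.
A cube $\cC$ of side $Q$ is \emph{full} if $\mb c(\cC)=\sum_{I\in\cC}\mb c_I\ge Q^3$.
The \emph{scale} of a move is the power of two $Q$ with $Q\le\br q<2Q$.
The move is \emph{short} if $Q\le2\rho$ and \emph{long} otherwise.
The \emph{target cube} of a short move $(J,e,q)$ is the cube of side $Q$ in its $e$-fiber that contains $I$.
A move is \emph{exact} if it is short and its target cube is full. All other moves are \emph{sampled}.

The last step draws, for each sampled move with $\mb x_J\ne0$, an independent Poisson variable $\xi$ with mean
\begin{equation}\label{eq:gamma}
\gamma=m\,|\mb x_J|\,\br q^{-2}g_I,\qquad g_I=(1+\mb c_I)\frac{h_I}{|I|^2},
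\end{equation}
and sets
\begin{equation}\label{eq:Phi}
\Phi(\mb x)_I=\sum_{\text{exact moves into }I}\hat v_e(q)\,\mb x_J+\sum_{\text{sampled moves into }I}\frac{\xi}{\gamma}\,\hat v_e(q)\,\mb x_J .
\end{equation}
For a matrix, $\Phi$ acts on each column separately, using a common pilot sample.

The threshold $Q^3$ balances two costs.
All moves of scale $Q$ into a cube can be applied by a fast Fourier transform in about $Q^3$ operations, and a full cube contains enough pilot points to pay for this.
In a cube that is not full, the pilot points are few enough that we can afford to sample moves into them at an increased rate.

\section{Randomized anchored subspace iteration}\label{sec:rand}

Algorithm \ref{alg} replaces $\mb V\mb X^{(i)}$ in \eqref{eq:det} by $\Phi(\mb X^{(i)})$.
It runs in stages of geometrically increasing length.
The energy is held fixed within a stage and is then updated from an averaged matrix.
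The random iterates need not be antisymmetric, since their means are.

\begin{algorithm}[ht]
\caption{Randomized anchored subspace iteration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} index $j\le k$, integers $m,t\ge1$
\State Set $b=\lceil\log_2(2mt)\rceil$ and $E^{(0)}=0$
\For{$s=1,\ldots,b$}
\State Draw a new pilot sample; set $t_s=\lceil2^{s-b}t\rceil$ and $\mb X^{(0)}=\mb U$
\For{$i=0,\ldots,b+t_s-1$}
\State $\mb Y^{(i)}=\Phi(\mb X^{(i)})$
\State $\mb K^{(i)}=\mb U^*\mb T\mb U+\mb U^*\mb Y^{(i)}$
\State $\mb X^{(i+1)}=\mb U+\mb R(E^{(s-1)})\,\mb Y^{(i)}$
\EndFor
\State $\overline{\mb K}=t_s^{-1}\sum_{i=b}^{b+t_s-1}\mb K^{(i)}$ \Comment{Kept as a running sum}
\State Let $E^{(s)}$ be the point of $\cE$ nearest to $\lambda_j\bigl((\overline{\mb K}+\overline{\mb K}^*)/2\bigr)$
\EndFor
\State \textbf{Return:} $\widehat E_j=E^{(b)}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

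We analyze the deterministic iteration first, then one compression step, and then the complete algorithm. The section ends with the lower bounds. The potentials satisfy \eqref{eq:class} throughout.

\subsection{Analysis of the deterministic iteration}\label{sec:detan}

We start with a form of Hardy's inequality.

\begin{lemma}\label{lem:hardy}
For every $\mb x$ with $\|\mb S\mb x\|<\infty$, we have $\|\mb V\mb x\|\le(\Lambda/8)\|\mb S\mb x\|$.
\end{lemma}

\begin{proof}
For $s\in\{3/2,5/2\}$,
\[
\sum_{p'\in\mathbb Z^3}\br{p-p'}^{-2}\br{p'}^{-s}\le C\br p^{1-s},
\]
as one sees by summing separately over $\br{p'}\le\br p/2$, over $\br{p'}\ge2\br p$, and over the remaining points.
On each $e$-fiber, the contribution of $e$ to $\mb V\mb S^{-1}$ is bounded entrywise by $Z\br{p-p'}^{-2}\br{p'}^{-1}$.
Schur's test with the weight $\br p^{-3/2}$ bounds the norm of this kernel by $CZ$.
Finally, $C\nu Z\le\Lambda/8$.
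\end{proof}

In particular, $\mb H$ is self-adjoint on the domain of $\mb T$ and has compact resolvent.
For $E\in\cE$, the lemma also gives
\begin{equation}\label{eq:basic}
\|\mb V\mb R\|\le\tfrac14,\qquad\|\mb V\mb U\|\le\tfrac18\Lambda^2,\qquad
\mb y^*(\mb H-E)\mb y\ge\tfrac38\|\mb S\mb y\|^2\quad\text{if $\mb y$ vanishes on $\cM$.}
\end{equation}
Thus \eqref{eq:F} converges, and truncating it after $r=i$ causes an error of at most $4^{-i}\Lambda^2$.
The next proposition is the usual partitioning argument, with explicit constants.

\begin{proposition}\label{prop:det}
For $E,E'\in\cE$, the matrix $\mb F(E)$ is Hermitian and $\|\mb F(E)-\mb F(E')\|\le|E-E'|/9$.
For each $j\le k$, we have $E_j\in\cE$ and $\lambda_j(\mb F(E_j))=E_j$.
\end{proposition}

\begin{proof}
Define $\boldsymbol\Psi=\boldsymbol\Psi(E)=\mb U+\mb R(\mb I-\mb V\mb R)^{-1}\mb V\mb U$.
Its columns are antisymmetric and lie in the domain of $\mb T$. By \eqref{eq:basic},
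\[
\|\boldsymbol\Psi-\mb U\|\le\frac2{\Lambda^2}\cdot\frac43\cdot\frac{\Lambda^2}8=\frac13 .
\]
Since $\boldsymbol\Psi=\mb U+\mb R\mb V\boldsymbol\Psi$, the columns of $(\mb H-E)\boldsymbol\Psi$ vanish outside $\cM$. They therefore lie in the range of $\mb U$, and
\begin{equation}\label{eq:wave}
(\mb H-E)\boldsymbol\Psi=\mb U(\mb F(E)-E),\qquad\mb U^*\boldsymbol\Psi=\mb I .
\end{equation}
Hence $\mb F(E)-E=\boldsymbol\Psi^*(\mb H-E)\boldsymbol\Psi$ is Hermitian.
Evaluating $\boldsymbol\Psi(E')^*\mb H\boldsymbol\Psi(E)$ by applying \eqref{eq:wave} on either side gives
\[
\mb F(E)-\mb F(E')=(E'-E)\,(\boldsymbol\Psi(E')-\mb U)^*(\boldsymbol\Psi(E)-\mb U),
\]
which proves the Lipschitz bound.

Next we locate the eigenvalues.
A unit vector with $\|\mb S\mb x\|=\tau$ has energy at least $\tau^2-1-\Lambda\tau/8\ge-\Lambda^2/2$.
For the upper bound, let $n=\lceil k^{1/N}\rceil$ and give electron $a$ a momentum $(n_a,0,0)$ with $(a-1)n<n_a\le an$.
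This produces at least $k$ determinants with $|I|\le N^{3/2}n\le\Lambda/2$.
The energy on their span is at most $\Lambda^2/4+\Lambda^2/16$, so $E_k\le\Lambda^2/2$.

Lastly, every antisymmetric $\mb x$ in the domain is uniquely $\boldsymbol\Psi\mb a+\mb y$ with $\mb y$ vanishing on $\cM$. By \eqref{eq:wave},
\[
\mb x^*(\mb H-E)\mb x=\mb a^*(\mb F(E)-E)\mb a+\mb y^*(\mb H-E)\mb y .
\]
The last form is positive definite. So $\mb H-E$ and $\mb F(E)-E$ have the same number of negative eigenvalues, and $\boldsymbol\Psi$ maps the kernel of the latter onto the kernel of the former.
Taking $E=E_j$ gives $\lambda_j(\mb F(E_j))=E_j$.
\end{proof}

\subsection{Analysis of stochastic compression}\label{sec:compan}

The following lattice estimate is used both in the analysis and in the implementation.
Let $B_Q=\{-2Q,\ldots,2Q-1\}^3$.

\begin{lemma}\label{lem:lattice}
If $f\ge0$ is nonincreasing on $[1,\infty)$, every move satisfies
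\begin{equation}\label{eq:mixture}
\br q^{-2}f(|I|)\le\sum_QQ^{-2}f(Q)\bigl(\one\{q\in B_Q\}+\one\{p(J)+q\in B_Q\}\bigr).
\end{equation}
For fixed $J$ and $e$, the sum of the right side over $q$ is at most $512/r$ when $f(\tau)=\max(\tau,r)^{-2}$ with $r>0$. It is at most $C\ell$ when $f(\tau)=\min(\tau,\rho)/\tau^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:geom}, the single term with $Q\le\min(\br q,\br{p(I)})<2Q$ bounds the left side.
The sum over $q$ is $128\sum_QQf(Q)$.
In the two cases, $\sum_QQf(Q)$ is at most $4/r$ and $\log_2\rho+3$, respectively.
\end{proof}

Next we quantify the decay of $\mb u$. The first three bounds below are lattice counterparts of estimates in \cite{Ybarron}.

\begin{lemma}\label{lem:u}
For all $r\ge1$ and all configurations $I$,
\begin{gather}
\|\mb u\|_1\le2D,\qquad\sum_{|J|\ge r}\mb u_J\lesssim\frac1r,\qquad\sum_Jh_J\mb u_J\lesssim\ell,\label{eq:usum}\\
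\mb u_I\lesssim|I|^{-4},\qquad\sum_{\textup{moves into }I}\br q^{-2}\mb u_J\lesssim|I|^{-2}.\label{eq:upoint}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lattice},
\[
\sum_{|I|\ge r}\mb M_{IJ}\le\frac{2048\,\nu Z}{\max(r,\Lambda)} .
\]
Thus the column sums of $\mb M$ are at most $1/2$, and $\|\mb u\|_1\le2D$.
The tail bound is trivial for $r\le\Lambda$. For $r>\Lambda$ it follows from $\mb u=\mb 1_\cM+\mb M\mb u$.
Integrating the tail bound over $r\le\rho$ gives the third estimate.

For \eqref{eq:upoint}, set $A=2\Lambda^4D$ and suppose $\mb x\ge0$ satisfies
\begin{equation}\label{eq:invariant}
\|\mb x\|_1\le2D,\qquad\mb x_J\le A|J|^{-4}\quad\text{for all }J.
\end{equation}
A move into $I$ with $|J|<|I|/2$ has $\br q\ge|I|/6$, by \eqref{eq:geom}.
For the other moves, $\mb x_J\le4A|I|^{-2}\max(|J|,|I|/2)^{-2}$, and we apply Lemma \ref{lem:lattice} to the reversed moves.
Together these give
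\begin{equation}\label{eq:inflow}
\sum_{\text{moves into }I}\br q^{-2}\mb x_J\le\frac{\nu}{|I|^2}\Bigl(72D+\frac{4096A}{|I|}\Bigr).
\end{equation}
For $C_*$ large, it follows that $|I|^4(\mb M\mb x)_I\le\Lambda D+A/2\le A$ outside $\cM$.
Since $\mb M\mb x$ vanishes on $\cM$, the map $\mb x\mapsto\mb 1_\cM+\mb M\mb x$ preserves \eqref{eq:invariant}.
Iterating from zero shows that $\mb u$ satisfies \eqref{eq:invariant}, and hence \eqref{eq:inflow}.
\end{proof}

We now prove the central estimate. Ordinary sampling with $m$ draws would give a variance of order $m^{-1}$.

\begin{proposition}\label{prop:comp}
Let $\mb x$ be a random finitely supported vector with $\Ex[\,|\mb x|\mid\mb c\,]\le\mb u$.
Let $\mb y=\Phi(\mb x)$, with the variables $\xi$ drawn afresh given $(\mb x,\mb c)$. Then:
\begin{enumerate}
\item $\Ex[\mb y\mid\mb x,\mb c]=\mb V\mb x$ and $\Ex[\,|\mb R\mb y|\mid\mb x,\mb c\,]\le\mb M|\mb x|/2$.
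\item $\Ex|\mb z^*(\mb y-\mb V\mb x)|^2\lesssim\ell^2m^{-3}$ for every deterministic $\mb z$ with $|\mb z|\le\mb u$.
\item $\Ex\|\mb y\|_0\lesssim m\ell^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 follows from $\Ex[\xi\mid\mb x,\mb c]=\gamma$ and the triangle inequality.
The idea for the other parts is that a single sum controls both the variance and the number of draws.
For a short move with scale $Q$ and target cube $\cC$, let $\pi=\Prob\{\mb c(\cC)\le Q^3\}$. For a long move, let $\pi=1$. We claim that
\begin{equation}\label{eq:Theta}
\Theta:=\sum_{\text{moves with }|I|\le\rho}\mb u_I\br q^{-2}\mb u_J\,\pi\lesssim\frac{\ell^2}m .
\end{equation}

Every short move satisfies
\begin{equation}\label{eq:short}
Q\le2|I|h_J .
\end{equation}
Indeed, $Q\le|I|+|J|\le2|I||J|$ settles the case $|J|\le\rho$, and $Q\le2\rho$ settles the other case.
For $|I|\le\rho$, it follows that $\mb u_I\br q^{-2}\le2h_JQ^{-3}\mu_I/m$.
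Now recall the identity
\begin{equation}\label{eq:poisson}
\mu\,\Ex f(n+1)=\Ex[nf(n)],\qquad n\sim\operatorname{Poisson}(\mu).
\end{equation}
Applied to $n=\mb c(\cC)$, it gives
\[
\sum_{I\in\cC}\mu_I\,\Prob\{\mb c(\cC)\le Q^3\}=\Ex\bigl[\mb c(\cC)\one\{\mb c(\cC)\le Q^3+1\}\bigr]\le2Q^3 .
\]
For fixed $J$, $e$, and $Q$, there are at most $125$ target cubes, so these moves contribute at most $500\,h_J\mb u_J/m$ to $\Theta$.
There are at most $2\ell$ short scales. By \eqref{eq:usum}, the short moves contribute $\lesssim\ell^2/m$ in total.

A long move with $|I|\le\rho$ has $\br q>2\rho$, and hence $|J|>\rho$.
The long moves therefore contribute at most
\[
\nu\|\mb u\|_1\,\rho^{-2}\sum_{|J|>\rho}\mb u_J\lesssim\rho^{-3}=\frac1m .
\]
This proves \eqref{eq:Theta}.

Let $\chi$ be the indicator that a given move is sampled.
For a short move, $\chi=\one\{\mb c(\cC)+1\le Q^3\}$, and for a long move, $\chi=1$.
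Applying \eqref{eq:poisson} to $\mb c_I$, with the other pilot counts held fixed, yields
\begin{equation}\label{eq:two}
\mu_I\,\Ex\frac{\chi}{1+\mb c_I}\le\pi,\qquad\Ex[\mb c_I\chi]\le\mu_I\pi .
\end{equation}

For part 2, the conditional variance of $\mb z^*\mb y$ given $(\mb x,\mb c)$ is the sum of $|\mb z_I\hat v_e(q)\mb x_J|^2/\gamma$ over the sampled moves.
This is linear in $|\mb x|$, by \eqref{eq:gamma}. Conditioning on $\mb c$ therefore gives
\begin{equation}\label{eq:var}
\Ex|\mb z^*(\mb y-\mb V\mb x)|^2\le\frac{Z^2}m\sum_{\text{moves}}\mb u_I^2\br q^{-2}\mb u_J\,\Ex\frac{\chi}{g_I}.
\end{equation}
If $|I|\le\rho$, then $g_I=(1+\mb c_I)/|I|$, and \eqref{eq:two} gives $\mb u_I\Ex[\chi/g_I]\le\pi/m$.
These terms contribute at most $Z^2\Theta/m^2\lesssim\ell^2m^{-3}$ to \eqref{eq:var}.
If $|I|>\rho$, then $g_I=\rho/|I|^2$. By Lemma \ref{lem:u}, these terms contribute
\[
\lesssim\frac1{m\rho}\sum_{|I|>\rho}\mb u_I^2\lesssim\frac1{m\rho}\cdot\frac1{\rho^4}\cdot\frac1\rho=\frac1{m^3}.
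\]

For part 3, the full cubes for a given $e$ and $Q$ are disjoint, so their total volume is at most $\|\mb c\|_1$.
Since $\Ex\|\mb c\|_1\lesssim m\ell$, the exact moves have $\lesssim m\ell^2$ targets on average.
By Lemma \ref{lem:lattice} and \eqref{eq:two}, the mean of $\sum\xi$ is at most
\[
m\sum_{\text{moves}}\mb u_J\br q^{-2}\frac{h_I}{|I|^2}
+m\sum_{\text{moves with }|I|\le\rho}\mb u_J\br q^{-2}\frac{\Ex[\mb c_I\chi]}{|I|}
\lesssim m\ell+m^2\Theta\lesssim m\ell^2 .\qedhere
\]
\end{proof}

\subsection{Analysis of the randomized iteration}

Because the recursion is affine within each stage, compression errors accumulate as a martingale. No stationary distribution is needed.

\begin{theorem}\label{thm:main}
Let the potentials in \eqref{eq:H} be Coulomb-type with strength $Z$.
For all $j\le k$ and all integers $m,t\ge1$, Algorithm \ref{alg} satisfies
\[
\bigl(\Ex|\widehat E_j-E_j|^2\bigr)^{1/2}\lesssim\frac{\log(2m)}{m^{3/2}\,t^{1/2}} .
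\]
Its mean storage at each step is $\lesssim m\log^2(2m)$ numbers, and its mean total number of operations is $\lesssim\bigl(t+\log^2(2mt)\bigr)\,m\log^3(2m)$.
The hidden factors are at most $(2NZ)^{CN}k^C$ for an absolute constant $C$.
\end{theorem}

\begin{proof}
Fix a stage $s$ and condition on the earlier stages, so that $E=E^{(s-1)}\in\cE$ is fixed.
Each column of $\mb U$ is bounded entrywise by $\mb 1_\cM$, and $\mb 1_\cM+\mb M\mb u/2\le\mb u$.
By induction and part 1 of Proposition \ref{prop:comp}, every column $\mb x$ of every iterate satisfies
\begin{equation}\label{eq:stable}
\Ex[\,|\mb x|\mid\mb c\,]\le\mb u .
\end{equation}
Thus Proposition \ref{prop:comp} applies at every step.

Write $\boldsymbol\Xi^{(i)}=\mb Y^{(i)}-\mb V\mb X^{(i)}$.
Then $\mb Y^{(i)}=\mb V\mb U+\mb V\mb R\mb Y^{(i-1)}+\boldsymbol\Xi^{(i)}$, with $\mb Y^{(-1)}=\mb 0$. Solving this recursion gives
\begin{equation}\label{eq:K}
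\mb K^{(i)}=\mb U^*\mb T\mb U+\sum_{r=0}^i\mb U^*(\mb V\mb R)^r\mb V\mb U+\sum_{r=0}^i\mb G_r^*\boldsymbol\Xi^{(i-r)},\qquad\mb G_r=(\mb R\mb V)^r\mb U .
\end{equation}
For $i\ge b$, the deterministic part is within $4^{-b}\Lambda^2\le\Lambda^2(mt)^{-2}$ of $\mb F(E)$.

Each column of $\mb G_r$ is deterministic and bounded by $2^{-r}\mb M^r\mb 1_\cM\le2^{-r}\mb u$.
For fixed $r$, the entries of $\mb G_r^*\boldsymbol\Xi^{(i-r)}$ are martingale differences in $i$, for the filtration that starts with the pilot sample.
Their second moments are $\lesssim4^{-r}\ell^2m^{-3}$, by part 2 of Proposition \ref{prop:comp}.
Their average over $t_s$ steps therefore has root mean square size $\lesssim2^{-r}\ell m^{-3/2}t_s^{-1/2}$.
Summing over $r$ by Minkowski's inequality, and over the at most $D^2$ entries, we obtain
\begin{equation}\label{eq:stage}
\bigl(\Ex\|\overline{\mb K}-\mb F(E)\|^2\bigr)^{1/2}\lesssim2^{(b-s)/2}\,\ell\,m^{-3/2}t^{-1/2},
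\end{equation}
uniformly in $E\in\cE$.

Now remove the conditioning and let $\delta_s=(\Ex|E^{(s)}-E_j|^2)^{1/2}$.
Taking the Hermitian part and projecting onto $\cE$ cannot increase the error.
By Weyl's inequality, Proposition \ref{prop:det}, and \eqref{eq:stage},
\[
\delta_s\le\tfrac19\delta_{s-1}+\Lambda^{CN}2^{(b-s)/2}\,\ell\,m^{-3/2}t^{-1/2}.
\]
Since $\delta_0\le\Lambda^2$, $9^{-b}\le(mt)^{-3}$, and $\sqrt2/9<1$, the error bound follows.

There are $\sum_s(b+t_s)\le2t+b^2+b$ steps.
By part 3 of Proposition \ref{prop:comp}, each iterate has $\lesssim m\ell^2$ nonzero entries on average.
By Appendix \ref{app}, the pilot tables have the same size bound, and each pilot sample and each step has mean cost $\lesssim m\ell^3$.
The energy update can be computed to within $4^{-b}$ by bisection on $\cE$, at cost $\lesssim b$, without affecting the error bound.
\end{proof}

The two extreme choices of parameters give the following.

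\begin{corollary}\label{cor:cost}
For Coulomb-type potentials and $0<\varepsilon\le1/2$, each of $E_1,\ldots,E_k$ can be estimated with root mean square error at most $\varepsilon$ in either of two ways:
\begin{enumerate}
\item with $t=1$ and mean cost $\lesssim\varepsilon^{-2/3}\log^6(1/\varepsilon)$;
\item with $m=1$, mean cost $\lesssim\varepsilon^{-2}$, and mean storage $\lesssim1$ at each step.
\end{enumerate}
\end{corollary}

The theorem also holds, with the same constants, for any plane-wave FCI matrix whose basis contains the model space. One sets $\mb R_{II}=0$ outside the basis and reads \eqref{eq:wave} with $\mb H$ restricted to that basis.

\subsection{Lower bounds}

We now consider arbitrary algorithms that learn the potentials by reading Fourier coefficients, possibly adaptively. All other computation is free.

\begin{theorem}\label{thm:lower}
Fix $N$ and $j$. There is $c_0>0$ such that the following hold for all sufficiently large $W$.
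\begin{enumerate}
\item Every deterministic algorithm that reads at most $W$ coefficients estimates $E_j$ with error at least $c_0W^{-1}$ for some Coulomb-type potentials of strength $1$.
\item Every randomized algorithm that reads at most $W$ coefficients on average, on each input, has root mean square error at least $c_0W^{-3/2}$ for some such potentials.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct potentials for which $E_j$ encodes a sum of bits. Constants in this proof may depend on $N$ and $j$.

Let $\Lambda_1$ be the cutoff \eqref{eq:Lambda} for one electron, $Z=1$, and $k=N+j$.
Fix an integer $\kappa>2\Lambda_1$. Put $n=\lceil(4W)^{1/3}\rceil$, $K=2\kappa n$, and
\[
\Gamma=\{q\in\kappa\mathbb Z^3:K\le q_1<3K/2,\ 0\le q_2,q_3<K/2\},\qquad|\Gamma|=n^3 .
\]
For $\beta\in\{0,1\}^\Gamma$, take $w=0$ and $\hat v(\pm q)=\beta_q\|q\|/(5K^3)$ for $q\in\Gamma$, with all other coefficients zero.
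Since $\|q\|\le2K$ and $\br q\le3K/2$, condition \eqref{eq:class} holds with $Z=1$. Define
\[
\sigma=\sum_{q\in\pm\Gamma}\frac{|\hat v(q)|^2}{\|q\|^2}=\frac2{25K^6}\sum_{q\in\Gamma}\beta_q=O(K^{-3}).
\]

Consider the expansion \eqref{eq:F} for one electron.
The potential preserves spin and momentum modulo $\kappa$, so $\mb F(E)$ is diagonal.
We examine its entry for a basis vector $\mb e_p$ of the model space.
\begin{itemize}
\item The term $r=0$ vanishes because $\hat v(0)=0$. The term $r=2$ vanishes because no three elements of $\pm\Gamma$ sum to zero.
\item The term $r=1$ is $\sum_{q\in\pm\Gamma}|\hat v(q)|^2/(E-\|p+q\|^2)$. Pairing $q$ with $-q$ cancels the first-order dependence on $p\cdot q$, leaving $-\sigma(1+O(K^{-2}))$.
\item The terms $r\ge3$ sum to $\mb y^*\mb z$, where $\mb y=\mb V\mb R\mb V\mb e_p$ and $\mb z=\mb R(\mb I-\mb V\mb R)^{-1}\mb y$.
The vector $\mb z$ vanishes on $\cM$, and $(\mb H-E)\mb z=-\mb y$ outside $\cM$.
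By \eqref{eq:basic}, $\frac38\|\mb S\mb z\|^2\le|\mb y^*\mb z|\le\|\mb S^{-1}\mb y\|\|\mb S\mb z\|$, so $|\mb y^*\mb z|\le\frac83\|\mb S^{-1}\mb y\|^2$.
The entries of $\mb y$ are $O(K^{-3})$ and are supported in a ball of radius $O(K)$. Hence $|\mb y^*\mb z|=O(K^{-5})$.
\end{itemize}
Thus $\mb F(E)=\mb U^*\mb T\mb U-\sigma\mb I+O(K^{-5})$, uniformly in $E$ and $\beta$.
By Proposition \ref{prop:det}, each of the lowest $N+j$ one-electron eigenvalues is shifted by $-\sigma+O(K^{-5})$ from its free value.
Because $w=0$, the eigenvalue $E_j$ is the $j$th smallest sum of $N$ of these, with distinct indices. Therefore
\begin{equation}\label{eq:bits}
E_j=E_j^{\mathrm{free}}-\frac{2N}{25K^6}\sum_{q\in\Gamma}\beta_q+O(K^{-5}).
\end{equation}

Each coefficient reveals at most one bit, and $W\le n^3/4$.
A deterministic algorithm cannot distinguish $\beta=0$ from the input in which all the bits it left unread equal one.
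By \eqref{eq:bits}, its error on one of these inputs is at least a constant times $n^{-3}$.

For a randomized algorithm, draw $\beta$ uniformly.
With probability at least $1/2$, at least $n^3/2$ bits remain unread.
Given the algorithm's random choices and observations, the unread bits are independent and uniform.
Any estimate of $\sum_q\beta_q$ thus has mean square error at least $n^3/16$.
By \eqref{eq:bits}, for some $\beta$ the root mean square error in $E_j$ is at least
\[
\frac{2N}{25K^6}\cdot\frac{n^{3/2}}4-O(K^{-5}),
\]
which exceeds a constant times $n^{-9/2}$ for large $n$.
\end{proof}

\section{Consequences for Coulomb systems}\label{sec:coulomb}

\subsection{Bound states of molecules}

For fixed $N$, the constants in Theorem \ref{thm:main} are polynomial in $Z$. This lets us enlarge the cell as the accuracy increases. Consider
\[
\mb H_{\mathrm{mol}}=-\frac12\sum_a\Delta_a-\sum_{a,\alpha}\frac{z_\alpha}{\|x_a-R_\alpha\|}+\sum_{a<a'}\frac1{\|x_a-x_{a'}\|}
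\]
on antisymmetric wavefunctions of $N$ electrons in $\mathbb R^3$, with finitely many fixed nuclei.

\begin{corollary}\label{cor:mol}
Fix a molecule, and suppose its lowest $k$ eigenvalues lie below the essential spectrum.
As $\varepsilon\to0$, each of them can be estimated with root mean square error $\varepsilon$ at mean cost $\varepsilon^{-2/3}(\log\frac1\varepsilon)^{O(N)}$.
Alternatively, mean cost $\varepsilon^{-2}(\log\frac1\varepsilon)^{O(N)}$ and mean storage $(\log\frac1\varepsilon)^{O(N)}$ suffice.
\end{corollary}

\begin{proof}
Constants in this proof may depend on the molecule and on $k$.
Let $E_j^{\mathrm{mol}}$ be the min--max values of $\mb H_{\mathrm{mol}}$.
Increasing $k$ to complete a degenerate level, we may assume $E^{\mathrm{mol}}_{k+1}>E_k^{\mathrm{mol}}$.

For $L\ge\max(1,\max_\alpha\|R_\alpha\|)$, define periodic potentials on the cell $[-\pi,\pi)^3$ by
\[
w(y)=\frac{2L\,\one\{\|y\|\le2\}}{\|y\|},\qquad v(y)=2L^3\,\one\{\|y\|>1/2\}-\sum_\alpha z_\alpha w(y-R_\alpha/L).
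\]
Radial integration shows that their Fourier coefficients are elementary functions and satisfy \eqref{eq:class} with $Z=O(L^3)$.
Let $\mb H_L=\mb H/(2L^2)$, written in the variables $x_a=Ly_a$.
Where $\max_a\|x_a\|<L$, this operator is $\mb H_{\mathrm{mol}}$ plus a penalty $L$ for each electron with $\|x_a\|>L/2$.
Without the penalty, $\mb H_L$ is bounded below uniformly in $L$, by Hardy's inequality applied near each nucleus.

Choose smooth symmetric functions with $\theta_0^2+\theta_1^2=1$ and gradients $O(1/L)$, such that $\theta_0=1$ for $\max_a\|x_a\|\le L/2$ and $\theta_0$ is supported in $\max_a\|x_a\|<L$.
The IMS localization formula gives
\[
\langle\phi,\mb H_L\phi\rangle\ge\langle\theta_0\phi,\mb H_{\mathrm{mol}}\theta_0\phi\rangle+(L-C)\|\theta_1\phi\|^2-CL^{-2}\|\phi\|^2 .
\]
The map $\phi\mapsto(\theta_0\phi,\theta_1\phi)$ is an isometry. By the min--max principle, for large $L$ the operator $\mb H_L$ has at most $k$ eigenvalues below $E^{\mathrm{mol}}_{k+1}-CL^{-2}$.

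An eigenfunction $\psi$ of $\mb H_{\mathrm{mol}}$ below the essential spectrum satisfies $e^{c\|x\|}\psi\in L^2$ and $e^{c\|x\|}\nabla\psi\in L^2$ for some $c>0$ \cite[Chapter 5]{Ybook}.
Cutting off the lowest $k$ eigenfunctions smoothly within $\max_a\|x_a\|<L/2$ gives approximate eigenfunctions of $\mb H_L$.
Their residuals and their deviations from orthonormality are $O(e^{-c'L})$.
Hence a molecular level of multiplicity $r$ has at least $r$ eigenvalues of $\mb H_L$ within $O(e^{-c'L})$ of it.
By the preceding count, these are the lowest $k$ eigenvalues of $\mb H_L$.
Take $L=\log^2(1/\varepsilon)$ and apply Corollary \ref{cor:cost} with accuracy $\varepsilon/2$.
\end{proof}

\subsection{Comparison with configuration interaction}

Theorem \ref{thm:lower} is a worst-case statement. For a fixed Coulomb system, we can compare the algorithm with variational methods instead.
The following is a plane-wave form of the classical cusp obstruction (cf.\ \cite{KM}), included so that the comparison is rigorous.

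\begin{proposition}\label{prop:ci}
In \eqref{eq:H}, let $N\ge2$, let the potentials be Coulomb-type, and let $\hat w(q)=\zeta/\|q\|^2$ for $q\ne0$, where $\zeta>0$.
Suppose the ground state $\boldsymbol\psi$ is nondegenerate and does not vanish identically on $x_1=x_2$.
Then there is $c_0>0$ such that every normalized combination of $m$ plane-wave determinants has energy at least $E_1+c_0/m$.
\end{proposition}

\begin{proof}
The vector $\boldsymbol\psi$ lies in the range of $\boldsymbol\Psi(E_1)$, whose columns are bounded by $\mb u$. So $\|\boldsymbol\psi\|_1<\infty$, and the ground state is continuous.
The Fourier coefficients of its restriction to $x_1=x_2$ are the sums of $\boldsymbol\psi$ over the fibers of the pair $(1,2)$.
Choose a fiber $\{I(p)\}$ with sum $\eta\ne0$, and let $\Omega_Q=\{p:Q\le\br p<2Q\}$.

For each other interaction, the moves into this fiber have distinct sources.
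These interactions therefore contribute at most $\nu Z\|\boldsymbol\psi\|_1$ to the $\ell_1$ norm of $\mb V\boldsymbol\psi$ on the fiber.
The eigenvalue equation gives
\[
\sum_{p\in\Omega_Q}\bigl|(E_1-T_{I(p)})\boldsymbol\psi_{I(p)}-\eta\hat w(p)\bigr|
\le O(1)+\sum_{p'}|\boldsymbol\psi_{I(p')}|\sum_{p\in\Omega_Q}|\hat w(p-p')-\hat w(p)| .
\]
The inner sum is $O(Q)$ uniformly in $p'$, and it is $O(1)$ for fixed $p'$. By dominated convergence, the right side is $o(Q)$.
Thus $|\boldsymbol\psi_{I(p)}|\ge cQ^{-4}$ at all but $o(Q^3)$ points of $\Omega_Q$.

Choose $Q$ sufficiently large, with $N!\,m\le Q^3=O(m)$. The set $\Omega_Q$ has at least $26Q^3$ points, so an $m$-determinant unit vector $\boldsymbol\phi$ vanishes at $Q^3$ or more of the points just found.
Write $\boldsymbol\phi=\alpha\boldsymbol\psi+\boldsymbol\phi_\perp$, with $\|\boldsymbol\psi\|=1$ and $\boldsymbol\phi_\perp\perp\boldsymbol\psi$.
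By the spectral gap and Lemma \ref{lem:hardy}, the energy of $\boldsymbol\phi$ exceeds $E_1$ by at least $c\|\mb S\boldsymbol\phi_\perp\|^2$.
If $|\alpha|<1/2$, this is bounded below by a constant.
Otherwise it is at least $c'Q^3Q^2Q^{-8}=c'Q^{-3}$.
\end{proof}

For such a system and small $\varepsilon$, the mean number of operations in Algorithm \ref{alg} is smaller than the number of determinants in any equally accurate plane-wave expansion, however those determinants are selected.

\section{Discussion}\label{sec:disc}

For Coulomb-type potentials in the plane-wave basis, repeated random sparsification can be made stable at every sparsity level, free of asymptotic bias, and optimal in its dependence on the accuracy up to logarithms.
Noninteracting electrons already force the exponent $2/3$, and Theorem \ref{thm:main} shows that interactions and antisymmetry do not increase it.
The sign problem enters only through the prefactor.

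That prefactor is large, because the model space must contain every configuration whose kinetic energy fails to dominate the interaction.
Algorithm \ref{alg} is therefore a complexity result, and we have not tested it numerically.
The cost bounds hold in the mean and in exact arithmetic.
The proofs use the convolution structure of plane waves, so they do not cover Gaussian orbitals.
They also leave open the stability of the original iteration of \cite{GWBW}.

Two parts of the construction could be tried with much smaller model spaces.
Anchoring with an infrequently updated energy removes the nonlinear feedback responsible for the bias.
The pilot sample gives an automatic rule for deciding which matrix blocks to apply exactly.
It would be valuable to know whether the rate \eqref{eq:intro} can be retained with a number of columns comparable to $k$.

\appendix

\section{Compression algorithms}\label{app}

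We use two standard facts. A Poisson process with intensity $\gamma\le\gamma'$ is obtained by proposing from intensity $\gamma'$ and accepting each point with probability $\gamma/\gamma'$. Intensities add when independent processes are superposed.

For both choices of $f$ in Lemma \ref{lem:lattice}, the right side of \eqref{eq:mixture} is a mixture of uniform distributions on boxes.
Its weights form a geometric sequence once $Q$ exceeds $r$ or $\rho$, respectively.
With $r=\Lambda$, we can therefore sample from either mixture, or evaluate it at a point, in $\lesssim\ell$ operations.

\subsection{Drawing the pilot sample}\label{app:pilot}

Each column of $2\mb M$ is dominated by a mixture of the first kind, summed over interactions, with total mass at most $4096\nu Z/\Lambda\le1$.
One step of the substochastic kernel $2\mb M$ thus requires one proposal and one acceptance test. The walker is killed if it receives no proposal or the proposal is rejected.
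Likewise, the columns of $\mb M'_{IJ}=|I|\,\one\{|I|\le\rho\}\mb M_{IJ}$ are dominated by mixtures of the second kind, with a known common mass $\omega\lesssim\ell$.
The pilot intensity is
\[
\mu_I=m|I|\,\one\{I\in\cM,\ |I|\le\rho\}+m\omega\sum_{r\ge0}2^{-r}\Bigl(\frac{\mb M'}\omega(2\mb M)^r\mb 1_\cM\Bigr)_I .
\]
The first term is sampled directly.
For the second, start a $\operatorname{Poisson}(2m\omega D)$ number of walkers uniformly on $\cM$.
Each walker draws $r\ge0$ with probability $2^{-r-1}$, takes $r$ steps of $2\mb M$, and then takes one step of $\mb M'/\omega$.
The survivors give independent Poisson counts with the required means.

Next, insert each pilot point into a hash-table list for each of its $\nu$ fibers and each of its $O(\nu\ell)$ cubes.
For each occupied fiber, build an alias table with weights $\mb c_I/|I|$.
Since $\Ex\|\mb c\|_1\lesssim m\ell$, the mean cost and storage of the whole procedure are $\lesssim m\ell^2$.

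\subsection{Applying the compressed interaction}

Let $\mb x$ satisfy \eqref{eq:stable} and $\Ex\|\mb x\|_0\lesssim m\ell^2$.

The exact moves with a given target cube of side $Q$ form a convolution of two arrays of size $O(Q^3)$.
The fast Fourier transform applies them in $\lesssim Q^3\ell$ operations.
The full cubes have total volume at most $2\nu\ell\|\mb c\|_1$, so the mean cost is $\lesssim m\ell^3$.

For the sampled moves, split the intensity \eqref{eq:gamma} into three parts and use the following proposals.
\begin{enumerate}
\item The part $m|\mb x_J|\br q^{-2}h_I/|I|^2$ does not involve $\mb c_I$. Propose from the mixture \eqref{eq:mixture}, multiplied by $m|\mb x_J|$. The mean number of proposals is $\lesssim m\ell$.
\item On short moves, the remaining part is $m|\mb x_J|\br q^{-2}\mb c_I/|I|\le2m|\mb x_J|h_JQ^{-3}\mb c_I$, by \eqref{eq:short}.
For each $J$, $e$, and $Q$, propose uniformly from the pilot list of each possible target cube that is not full.
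There are at most $125$ such cubes, each with fewer than $Q^3$ pilot points, so the total intensity is at most $250\,m|\mb x_J|h_J$.
By \eqref{eq:usum}, the mean number of proposals is $\lesssim m\ell^2$.
\item On long moves, the remaining part is at most $m|\mb x_J|\rho^{-2}\one\{|J|>\rho\}\,\mb c_I/|I|$. Propose from the alias table of the fiber.
Since $\Ex\sum_I\mb c_I/|I|\le2mD$, the mean number of proposals is $\lesssim m\cdot\rho^{-3}\cdot m=m$.
\end{enumerate}
A proposal is rejected if it is an exact move or lies outside the scales being treated.
Each proposal costs $\lesssim\ell$ operations, and each nonzero entry of $\mb x$ requires $\lesssim\ell$ table accesses.
The mean cost of forming $\Phi(\mb x)$ is therefore $\lesssim m\ell^3$.

\end{document}
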